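# NEAR IS ENOUGH: TASK SYMMETRY LIMITS WHAT AN UNTIED RECURRENT NETWORK REPRESENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

On the word problem of an abelian group, a symmetry of the task is known to cap every feature it moves, provided the symbols it exchanges have exactly equal input weights. Randomly initialised networks do not meet this condition. We ask how near the weights must be, and whether training keeps them that near. For every finite group, we prove a cap for analytic recurrent cells whose exchanged input weights differ by $\varepsilon$. The cap falls geometrically with the length of the string, down to a floor that does not depend on the length. The floor is zero for a contracting cell at small $\varepsilon$, $\exp(-\Theta(\varepsilon^{-2/3}))$ for a non-expanding cell, and an explicit power of $\varepsilon$ for an expanding cell. For characters these orders are optimal. We then prove that training supplies the nearness. Under gradient flow from small random weights, on a large finite training set, an Elman network, a GRU or an LSTM leaves its initial plateau with the exchanged weights still close. The cap holds throughout that escape and for a logarithmic time after it.

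## 1 Introduction

A network that learns a group's word problem often acquires parts of the answer before the whole. Two-layer networks learn irreducible representations one at a time (Marchetti et al., 2026), and sequence models pass through stages in which they track only a quotient or a coset (Zhang & Li, 2026). Anonymous (2026), henceforth BFK, trace the first stage of a recurrent recognizer to the symmetry of its alphabet.

The central result of BFK is their Lemma 3. Take an abelian group, and suppose that symbols exchanged by a symmetry have identical input columns. Then training on the expected loss preserves the tie, and the state's correlation with any character the symmetry moves decays geometrically with the length of the string.

Random initialisation violates this hypothesis, and a finite training set need not preserve it. Continuity does not repair the gap, because a recurrence can accumulate or amplify a small difference along a string. BFK extend the rate to untied columns when the state is a sum of one term per position. They also report runs that build an excluded feature while the columns nearly agree, and they leave open how near the columns must stay.

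We answer that question for nonlinear recurrences, on every finite group. The answer depends on the factor $\Lambda$ by which one step can stretch a perturbation of the state. If exchanged columns lie within $\varepsilon$ of their mean, the correlation that can survive on long strings is the one in Table 1 (Theorems 2 and 3).

Table 1: The largest correlation with a moved character that survives on long strings. The number $\beta<1$ is computed from the alphabet (section 3.1).

| cell | surviving correlation |
|---|---|
| contracting, $\Lambda<1$ | $0$, for $\varepsilon$ below a constant |
| non-expanding, $\Lambda=1$ | $\exp(-\Theta(\varepsilon^{-2/3}))$ |
| expanding, $\Lambda>1$ | $\Theta(\varepsilon^{\log(1/\beta)/\log\Lambda})$ |

We then derive the nearness from training. At a random start of scale $\delta$, the columns differ by as much as their own size. Gradient flow multiplies the weights by a factor of order $1/\delta$ as it leaves the initial plateau. We prove that meanwhile the differences stay of the order of $\delta$ plus the sampling error (Theorem 5). The symmetry thus limits what an ordinary untied network can build first.

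## 2 Problem setting

### 2.1 The task

Let $G$ be a non-trivial finite group with identity $e$. The **alphabet** is a generating set $A\subseteq G$ that contains $e$, the **no-op**. Symbols are drawn independently from a distribution $p$ that is positive on $A$. After $t$ symbols the group state is $g_t=s_1\cdots s_t$ and the label is $y_t=\mathbf 1[g_t=e]$.

Following BFK, a **symmetry** is an automorphism of $G$ that preserves $A$ and $p$. The symmetries partition $A$ into orbits, and $O(s)$ denotes the orbit of $s$. Given its orbit, a symbol is uniform on it.

### 2.2 The network

The network has a fixed initial state $h_0$ and the update
$$h_t=f(h_{t-1},u_{s_t}),$$
where $u_s$ is the input column of $s$. For an LSTM, $h_t$ includes the cell state. Fix any norms on states and on columns, and give pairs the larger of the two norms. With $\bar u_O$ the mean column of an orbit, the **spread** is
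$$\varepsilon=\max_{s\in A}\|u_s-\bar u_{O(s)}\|.$$
We extend each norm to complex vectors in the standard way, by $\|x+iy\|=\sup_\phi\|x\cos\phi+y\sin\phi\|$.

**Definition 1 (Regular network).** A network is **$(\Lambda,M)$-regular** if the following holds for every reachable state $h$ and every symbol $s$. The map $f$ extends holomorphically to the complex open unit ball about $(h,u_s)$, it satisfies $\|f\|\le M$ there, and it satisfies $\|\partial_hf\|\le\Lambda$ at the real points of that ball.

The unit radius only fixes the scale of the norms. Every tanh Elman network, GRU and LSTM is regular, with constants uniform over bounded sets of weights (appendix A.6). The condition is local, so $\Lambda<1$ does not force the network to forget. It may hold a counter in several attracting states.

### 2.3 Features

A **feature** is an irreducible unitary representation $\rho$ of $G$, and a **character** is a feature of dimension one. The state's **correlation** with $\rho$ at length $T$ is
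$$\operatorname{cor}_T(\rho)=\sup_{\|\ell\|\le1}\big\|\mathbb E[\ell(h_T)\rho(g_T)]\big\|,$$
where $\ell$ ranges over real linear functionals and matrices carry the operator norm.

**Definition 2 (Protected).** A feature is **protected** if $\rho\circ\alpha=\rho$, as matrix-valued functions, for every symmetry $\alpha$.

The protected features are those of one quotient of $G$, obtained by identifying every $g$ with its images $\alpha(g)$. For BFK's three counters of size three this quotient is $\mathbb Z_3$, their symbol-blind count. For $S_4$ with all transpositions equally likely it is $\mathbb Z_2$. With only the three adjacent transpositions, equally likely, it is $S_3$, so a two-dimensional feature is protected.

## 3 Which features can rise

### 3.1 When the columns agree

For independently drawn orbits $O_1,O_2,\dots$, put
$$\hat\rho(O)=\frac1{|O|}\sum_{s\in O}\rho(s),\qquad Z_n=\hat\rho(O_1)\cdots\hat\rho(O_n),\qquad \beta=\lim_{n\to\infty}(\mathbb E\|Z_n\|)^{1/n}.$$
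The limit exists by submultiplicativity.

**Lemma 1.** *A feature has $\beta<1$ exactly when it is not protected. If $\varepsilon=0$, then*
$$\operatorname{cor}_T(\rho)^2\le\mathbb E\|Z_T\|^2\;\mathbb E\|h_T\|^2.$$

For a character $\chi$ this is BFK's cap, since $\mathbb E|Z_T|^2=\kappa^T$ with $\kappa=\sum_Op(O)|\hat\chi(O)|^2$. In that case $\beta=\sum_Op(O)|\hat\chi(O)|$. The no-op is an orbit of its own, so $0<\beta<\sqrt\kappa$ for every unprotected character.

A **rate** for $\rho$ is a pair $\gamma\in(0,1)$, $K\ge1$ with $\mathbb E\|Z_n\|\le K\gamma^n$ for all $n$. Every $\gamma\in(\beta,1)$ belongs to a rate. An unprotected character has the rate $\gamma=\beta$, $K=1$.

### 3.2 How near the columns must stay

**Theorem 2.** *Let $\rho$ be an unprotected feature with rate $(\gamma,K)$. Every $(\Lambda,M)$-regular network of spread $\varepsilon$ satisfies the following at every length $T\ge1$.*

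*(i) If $\Lambda<1$ and $\varepsilon\le c$, then*
$$\operatorname{cor}_T(\rho)\le MK(\gamma+C\varepsilon)^T,\qquad\text{with }\gamma+C\varepsilon<1.$$

*(ii) If $\Lambda=1$, then for every $\gamma'\in(\gamma,1)$,*
$$\operatorname{cor}_T(\rho)\le MK\gamma'^{\,T}+C\exp(-c\,\varepsilon^{-2/3}).$$

*(iii) If $\Lambda>1$, then with $\nu=\log(1/\gamma)/\log\Lambda$,*
$$\operatorname{cor}_T(\rho)\le2MK\gamma^T+C\varepsilon^{\nu}.$$

*The constants $c,C>0$ depend only on $\Lambda,M,\gamma,K$ and, in (ii), $\gamma'$. They do not depend on the length or the width.*

The proof concedes that the network may know the distant past perfectly. To correlate with $\rho(g_T)$ it must also resolve the most recent symbols, and turning a difference of size $\varepsilon$ into a usable one takes time. Each unresolved symbol costs a factor of about $\gamma$. The number of unresolved symbols is unbounded in (i), of order $\varepsilon^{-2/3}$ in (ii), and $\log(1/\varepsilon)/\log\Lambda-O(1)$ in (iii).

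The exponent $2/3$ comes from complex perturbations of the columns. A non-expanding real map can enlarge an imaginary displacement $y$ only by $O(y^3)$. So $n$ steps tolerate a total displacement of order $n^{-1/2}$, or $n^{-3/2}$ per step, and this must exceed $\varepsilon$.

### 3.3 Why the floors cannot be lowered

**Theorem 3.** *Let $\chi$ be an unprotected character and let $\Lambda\ge1$. There are $M,c,C>0$ such that, for every $\varepsilon\in(0,1)$, some $(\Lambda,M)$-regular network of spread at most $\varepsilon$ has*
$$\limsup_{T\to\infty}\operatorname{cor}_T(\chi)\ \ge\ \begin{cases}\exp(-C\varepsilon^{-2/3})&\text{if }\Lambda=1,\\ c\,\varepsilon^{\log(1/\beta)/\log\Lambda}&\text{if }\Lambda>1.\end{cases}$$

Thus a purely geometric cap is false at every positive spread once $\Lambda\ge1$, and Theorem 2 gives the right correction.

Smoothness cannot be dropped either. On two exchanged counters of size two, take the ReLU cell $f(h,u)=|h-u|$ with $h_0=0$. Give the first counter's symbol the column $\varepsilon$ and the other symbols the column $0$. This cell is non-expanding, yet its correlation with the first counter tends to $\varepsilon/2$.

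## 4 What training does to the columns

### 4.1 Training

We now take a tanh Elman network, a GRU or an LSTM, of any fixed width, with $h_0=0$. Its logit is $b+v\cdot h_t$, where for the LSTM $v$ reads only the output state. Write $\xi$ for all weights and biases of the cell, $w=(v,\xi)$ and $\theta=(b,w)$. Norms on weights are Euclidean.

The **expected loss** $\mathcal L_\infty$ gives the logistic loss at position $t\le T_0$ a weight $\pi_t$. The weights sum to one and are non-increasing in $t$, as they are whenever every prefix is labelled. Let $b_\infty$ be the best constant logit for this loss, put $R_0=|b_\infty|+2$, and fix $R\ge R_0$.

The **training loss** $\mathcal L$ is the mean logistic loss under any distribution on strings of lengths $1$ to $T_0$, such as the prefixes of a finite draw. Its **sampling error** $\eta$ is the largest norm of the first and second derivatives of $\mathcal L-\mathcal L_\infty$ on $\{|\theta|\le R\}$. For $N$ independent strings $\mathbb E\eta=O(N^{-1/2})$, because each of the finitely many prefix frequencies has an error of that order.

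Training starts from $b=0$ and $w=\delta w_0$. The coordinates of $w_0$ are independent centred Gaussians, with positive variance on the readout and the input columns. Other variances may be zero, so Xavier-normal weights with zero biases are included. Training time is written $\tau$.

### 4.2 Why the columns stay near

Let $P$ be the orthogonal projection that replaces each column by its orbit's mean, and let $D=\theta-P\theta$.

**Lemma 4.** *Under gradient flow on $\mathcal L$, until $|\theta|$ first exceeds $R$,*
$$|D(\tau)|+\eta\le(|D(0)|+\eta)\exp\Big(C\int_0^\tau|v|\Big).$$
*The same holds for full-batch Adam with zero initial moments and a positive constant in its denominator. The integral is then the sum of $|v|$ over the preceding steps, and $C$ also depends on Adam's settings.*

At $D(0)=0$ and $\eta=0$ this is BFK's invariance. In general it says that the columns part at a speed limited by the readout. The initial plateau is long, but the readout is tiny for almost all of it.

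The proof uses that a symmetry acts on the columns alone. This fails for a head that names the group state, and with such a head BFK observe that the symmetry is lost at once.

### 4.3 What can be built first

**Theorem 5.** *Suppose that no symbol other than the no-op has probability above $1/2$. Fix the setting of section 4.1, a rate $(\gamma,K)$ common to the unprotected features, and $q\in(0,1)$. There are $c,C>0$ such that, whenever $0<\delta\le c$ and $\eta\le c$, there is a time $\tau_\delta\le C\log(1/\delta)$ for which gradient flow satisfies the following with probability at least $1-q$ over $w_0$.*

*(i) Up to $\tau_\delta$ we have $|\theta|\le R_0$. At $\tau_\delta$ the training loss is at least $c$ below that of every constant logit.*

*(ii) Until $|\theta|$ first exceeds $R$,*
$$|D(\tau)|\le C(\delta+\eta)\,e^{C\max(\tau-\tau_\delta,\,0)}.$$

*(iii) At all such times with $\tau\le\tau_\delta+c\log\frac1{\delta+\eta}$, every unprotected feature satisfies, at every length $T\ge 1$,*
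$$\operatorname{cor}_T(\rho)\le C\big(\gamma^T+(\delta+\eta)^c\big).$$

The condition on $p$ holds in each of BFK's instances with a symmetry. The restriction to a ball is mild. Since the loss at $\tau_\delta$ is below $1$, the weights move at most $\sqrt{\tau_1}$ in a further time $\tau_1$. Taking $R=R_0+\sqrt{\tau_1}$ therefore covers any fixed duration after the escape, for small $\delta+\eta$, with no assumption on the trajectory.

BFK read features from the code $g\mapsto\mathbb E[h_T\mid g_T=g]$, and a feature counts as built only when its energy in that code exceeds a fixed positive threshold. The code's Fourier coefficients differ from the corresponding correlations by at most $M\sum_g|\mathbb P(g_T=g)-1/|G||$. This tends to zero, since $A$ generates $G$ and contains $e$. So on long strings, and for small $\delta+\eta$, **every feature built during the period in (iii) is protected**.

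## 5 Related work

**Symmetry in training.** The closest work is BFK, from whom we take the task, the notion of protection and the tied cap. Invariance of the tied weights is an instance of symmetric criticality (Palais, 1979). It has been developed for networks by Chen et al. (2023) and Ziyin (2024), and used for transformers by Musat et al. (2026). Our cap applies away from the invariant set.

**Small initialisation.** Escape along the most unstable direction of the origin is a standard argument (Li et al., 2021; Jacot et al., 2021), which appendix A.6 adapts. Yao et al. (2026) show that early embedding updates follow token-conditioned label statistics, and observe that embeddings align when those statistics coincide. That mechanism also underlies Theorem 5. We add a bound on the difference through and beyond the escape, for gated cells and finite samples, and its consequence at every length.

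**Partial state tracking.** Zhang & Li (2026) bound the accuracy of predictors that are exactly blind to the order of the symbols, and obtain the abelianization. Our networks see the order, and are only approximately blind to the symbol within an orbit. Chung et al. (2026) relate robust tracking to local contraction of errors. Theorem 2(i) shows that contraction also prevents the use of small differences between columns.

**Tools.** The expansion in appendix A.2 is the anchored decomposition (Kuo et al., 2010). BFK's Lemma 8 uses it without bounding its terms for nonlinear cells. We apply it to a final window of the string and bound the terms by Cauchy estimates on polydiscs of unequal radii, a device we take from Cohen et al. (2011). Lemma 1 adapts the strict-convexity argument for random walks on groups (Kawada & Itô, 1940). The scale $n^{-1/2}$ is the familiar one for iteration near a cubic parabolic fixed point (Milnor, 2006).

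## 6 Conclusion

The cap that a task's symmetry places on a recurrent network needs neither an abelian group nor an exact tie. Near agreement leaves a floor, whose optimal order for characters depends on how much the cell can stretch its state (section 3). Gradient flow from small random weights provides near agreement by itself, also on a large finite training set (section 4). Appendix B states what remains open.

## AI use and reproducibility statement

This paper was written by an AI system and reports no experiments. Appendix A contains the proofs, which have not been checked by a proof assistant.

## A Proofs

**Notation.** The constants $c,C$ may change from line to line. The complex norm of section 2.2 satisfies
$$\max(\|x\|,\|y\|)\le\|x+iy\|\le\|x\|+\|y\|,$$
and real linear maps keep their operator norm when extended to complex vectors. Both facts follow directly from its definition.

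### A.1 Lemma 1

If $\rho$ is protected, it is constant on orbits. Then $Z_n$ is unitary and $\beta=1$.

Suppose $\rho$ is unprotected and has dimension $d$. Let $V_n$ be the kernel of the positive semidefinite matrix $I-\mathbb EZ_n^*Z_n$. It consists of the vectors whose Euclidean length is preserved by every possible $Z_n$. Each $\hat\rho(O)$ is a contraction, so $V_{n+1}\subseteq V_n$. Choose $n\ge1$ with $V_{n+1}=V_n$.

For $x\in V_{n+1}$ and any orbit $O$, we have $|\hat\rho(O)x|=|x|$ and $\hat\rho(O)x\in V_n$. By strict convexity, $\rho(s)x=\hat\rho(O)x$ for every $s\in O$. So $V_n$ is invariant under $\rho(A)$, and hence under $\rho(G)$. If $V_n$ were the whole space, $\rho$ would be constant on orbits and therefore protected, since $A$ generates $G$. Irreducibility gives $V_n=0$.

Hence $\mathbb E|Z_nx|^2\le a|x|^2$ for some $a<1$ and all $x$. By independence $\mathbb E|Z_{jn}x|^2\le a^j|x|^2$. Summing over an orthonormal basis gives $\mathbb E\|Z_{jn}\|^2\le da^j$, so $\beta<1$.

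If $\varepsilon=0$, then $h_T$ depends only on the orbits. Conditioning on them gives $\mathbb E[\ell(h_T)\rho(g_T)]=\mathbb E[\ell(h_T)Z_T]$, and the Cauchy–Schwarz inequality finishes the proof. □

### A.2 The last symbols of a string

Number the last $n\le T$ positions $1,\dots,n$, and call them the **window**. Add a complex perturbation of norm at most $r_j\le1/4$ to the column read at position $j$ of the window. Let $\Delta_j$ be the resulting distance from the unperturbed state, so $\Delta_0=0$. The radii $r_1,\dots,r_n$ are **safe** if $\Delta_j\le1/4$ for all $j$, all strings and all such perturbations.

**Lemma 6.** *If the radii are safe and each $r_j\ge4\varepsilon$, then*
$$\operatorname{cor}_T(\rho)\le MK\prod_{j=1}^n\Big(\gamma+\frac{2K\varepsilon}{r_j}\Big).$$

*Proof.* For $n=0$ this follows from $\|h_T\|\le M$. Otherwise fix a string and a functional $\ell$ of norm at most one. At position $j$ of the window, with symbol $s$, feed the column
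$$\bar u_{O(s)}+z_j(u_s-\bar u_{O(s)}).$$
Let $F(z_1,\dots,z_n)$ be $\ell$ of the final state. For each subset $J$ of the window put
$$F_J=\sum_{I\subseteq J}(-1)^{|J|-|I|}F(\mathbf 1_I).$$
Möbius inversion gives $\ell(h_T)=F(1,\dots,1)=\sum_JF_J$.

We claim that
$$|F_J|\le M\prod_{j\in J}\frac{2\varepsilon}{r_j}.\tag{1}$$
For $\varepsilon=0$ this holds because $F$ is constant. Otherwise put $R_j=r_j/\varepsilon-1\ge3$. When $|z_j|\le R_j$, the column is perturbed by at most $|z_j-1|\varepsilon\le r_j$. By safety, $F$ is holomorphic near this closed polydisc and bounded by $M$. In one variable,
$$\phi(1)-\phi(0)=\frac1{2\pi i}\oint_{|z|=R_j}\frac{\phi(z)}{z(z-1)}\,dz,$$
which has modulus at most $\sup|\phi|/(R_j-1)$. Apply this in each variable of $J$, with the others set to zero. Since $1/(R_j-1)\le2\varepsilon/r_j$, we obtain (1).

Now condition on the prefix before the window, on all orbits, and on the symbols in $J$. These determine $F_J$. The conditional mean of $\rho(g_T)$ is an ordered product, with a factor $\hat\rho(O_j)$ at each window position outside $J$ and unitary factors elsewhere.

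The positions outside $J$ form at most $|J|+1$ intervals, of total length $n-|J|$, and their orbits are independent. So the expected norm of this product is at most $K^{|J|+1}\gamma^{n-|J|}$. With (1),
$$\|\mathbb E[F_J\rho(g_T)]\|\le MK\gamma^{n-|J|}\prod_{j\in J}\frac{2K\varepsilon}{r_j}.$$
Summing over $J$ proves the lemma. □

### A.3 Theorem 2

By Cauchy's estimates, the derivatives of $f$ of orders one to three have multilinear norm at most $L=L(M)\ge1$ on the balls of radius $1/2$ in Definition 1. Change the column first, and then expand about the real state. While $\Delta_{j-1}\le1/4$, this gives
$$\Delta_j\le\Lambda\Delta_{j-1}+L\Delta_{j-1}^2+Lr_j.\tag{2}$$
In each case we find safe radii and apply Lemma 6. When $\varepsilon=0$ we take $n=T$.

**(i)** Put $a=(1-\Lambda)/(4L)$ and $r_j=(1-\Lambda)a/(2L)$. By (2), $\Delta_{j-1}\le a$ implies $\Delta_j\le a$. So these radii are safe for every $n$. Take $n=T$ and $\varepsilon$ small enough.

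**(ii)** Write the perturbed state as $h'+ih''$. Let $X_j$ be the distance from $h'$ to the unperturbed state after position $j$, and let $Y_j=\|h''\|$ there. At a real column, which we suppress,
$$f(h'+ih'')=f(h')+i\,\partial_hf(h')h''-\tfrac12\partial_h^2f(h')[h'',h'']+E,\qquad\|E\|\le L\|h''\|^3.$$
The quadratic term is real, so it does not affect the imaginary part. For the real part use the first-order expansion, whose remainder is at most $L\|h''\|^2$, and the mean value inequality on the real ball. Adding the perturbation of the column gives
$$Y_j\le Y_{j-1}+LY_{j-1}^3+Lr_j,\qquad X_j\le X_{j-1}+LY_{j-1}^2+Lr_j.$$

Put $a=1/(8L)$ and $r_j=an^{-3/2}/(2L)$. If $X_i\le a$ and $Y_i\le a/\sqrt n$ for all $i<j$, then summing the increments gives
$$Y_j\le\frac{La^3+a/2}{\sqrt n}\le\frac a{\sqrt n},\qquad X_j\le La^2+\frac a2\le a.$$
By induction $\Delta_j\le2a\le1/4$, so the radii are safe.

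Choose $c_0>0$ so that $n\le c_0\varepsilon^{-2/3}$ implies $2K\varepsilon/r_j\le\min(\gamma'-\gamma,1/2)$. This also gives $r_j\ge4\varepsilon$. With $n=\min(T,\lfloor c_0\varepsilon^{-2/3}\rfloor)$, Lemma 6 gives the bound $MK\gamma'^{\,n}$, which implies (ii).

**(iii)** Put
$$S=\sum_{i\ge0}\Lambda^{-i/2},\qquad a=\frac1{4LS},\qquad a'=\frac a{2LS},\qquad r_j=a'\Lambda^{j/2-n}.$$
For $E_j=\Lambda^{n-j}\Delta_j$, inequality (2) gives
$$E_j\le E_{j-1}+L\Lambda^{-(n-j)}E_{j-1}^2+La'\Lambda^{-j/2}.$$
If $E_i\le a$ for all $i<j$, then $E_j\le LSa^2+LSa'\le a$. So the radii are safe.

Let $n$ be the largest integer in $[1,T]$ with $4KS\varepsilon\Lambda^n\le\gamma a'$, or zero if there is none. Then $r_j\ge4\varepsilon$, and
$$\sum_{j=1}^n\frac{2K\varepsilon}{\gamma r_j}\le\frac1{2S}\sum_{j=1}^n\Lambda^{-j/2}\le\frac12.$$
Lemma 6 gives the bound $e^{1/2}MK\gamma^n\le2MK\gamma^n$. Either $n=T$, or $\Lambda^{n+1}>c/\varepsilon$ and so $\gamma^n=\Lambda^{-\nu n}\le C\varepsilon^\nu$. □

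### A.4 Theorem 3

Choose angles $\omega_O,\vartheta_s\in[-\pi,\pi]$ with
$$\hat\chi(O)=|\hat\chi(O)|e^{i\omega_O},\qquad\chi(s)=e^{i(\omega_{O(s)}+\vartheta_s)}.$$
Then $\mathbb Ee^{i\vartheta_s}=\beta$.

The states below consist of scalars and plane vectors, and their norm is the largest Euclidean norm of a block. Columns are pairs $(u',u'')$ with the maximum norm. We write $\operatorname{Rot}(\phi)$ for the plane rotation, which is entire in $\phi$. All updates are simultaneous.

In computing expectations we read a plane vector $z$ as a complex number. One of its two coordinates then shows that $\operatorname{cor}_T(\chi)\ge\frac12|\mathbb E[z_T\overline{\chi(g_T)}]|$.

**The expanding cell.** Put $k=(\Lambda-1)/2$ and $u_s=(\omega_{O(s)},\Lambda^{-n}\vartheta_s/k)$. Start from $z=1$ and $x_1=\dots=x_n=0$, and update
$$x_1\leftarrow\Lambda u'',\qquad x_{j+1}\leftarrow\Lambda x_j,\qquad z\leftarrow\operatorname{Rot}(u'+kx_n)z.$$
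Reachable states have $|z|=1$ and $|x_j|\le\pi/k$, so $M$ can be chosen independently of $n$. At the real points of the unit balls $|z|<2$, so the derivative in the state has norm at most $\max(\Lambda,1+2k)=\Lambda$.

For $T\ge n$, the angle of $z_T$ is $\sum_{t\le T}\omega_{O(s_t)}+\sum_{t\le T-n}\vartheta_{s_t}$. Hence $\mathbb E[z_T\overline{\chi(g_T)}]=\beta^n$. The spread is at most $2\pi\Lambda^{-n}/k$. The least $n\ge1$ that makes this at most $\varepsilon$ has $\beta^n\ge c\varepsilon^{\log(1/\beta)/\log\Lambda}$.

**The non-expanding cell.** Let $m$ be the least odd integer with $m\ge2\pi/\varepsilon$, and let $n=\lceil m^{2/3}\rceil$. The columns $u_s=(\omega_{O(s)},\vartheta_s/m)$ have spread at most $\varepsilon$. Put
$$\psi(x)=\frac x{\sqrt{1+x^2/4}}.$$
This function is holomorphic on $|\operatorname{Im}x|<1$, where $\operatorname{Re}(1+x^2/4)\ge3/4$, and it has $|\psi'|\le1$ on the real line.

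The state has plane vectors $z,z',o$ and scalars $x_1,\dots,x_n$. It starts from $z=e^{i\phi_0}$ and $z'=1$, with the other blocks zero. With $z^{(2)}$ the second coordinate of $z$, update
$$z\leftarrow\operatorname{Rot}(u'')z,\qquad z'\leftarrow\operatorname{Rot}(u')z',\qquad o\leftarrow\tfrac14x_n\operatorname{Rot}(u')z',$$
$$x_1\leftarrow\psi(z^{(2)}),\qquad x_{j+1}\leftarrow\psi(x_j).$$
Reachable blocks have norm at most one, so $M$ is an absolute constant. On the real unit balls, the update of $o$ has derivative at most $(|x_n|+|z'|)/4\le1$ in the state, and the other updates are non-expanding. So the network is $(1,M)$-regular.

Let $\phi_t=\phi_0+m^{-1}\sum_{i\le t}\vartheta_{s_i}$. Since $\psi(x)^{-2}=x^{-2}+1/4$, the $n$-th iterate of $\psi$ at $\sin\phi$ is
$$\Psi(\phi)=\frac{\sin\phi}{\sqrt{1+(n/4)\sin^2\phi}}.$$
For $T\ge n+1$ we have $o_T=\frac14\Psi(\phi_{T-n-1})z'_T$. The last $n+1$ symbols are independent of $\phi_{T-n-1}$, so
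$$e^{-im\phi_0}\,\mathbb E[o_T\overline{\chi(g_T)}]=\tfrac14\beta^{n+1}\,\mathbb E\big[\Psi(\phi_{T-n-1})e^{-im\phi_{T-n-1}}\big].$$
The mean of the right side over uniform $\phi_0$ is $\frac14\beta^{n+1}\hat\Psi(m)$, where $\hat\Psi(m)$ is the $m$-th Fourier coefficient. Both sides are bounded, so the reverse Fatou lemma gives a $\phi_0$ with
$$\limsup_{T\to\infty}\operatorname{cor}_T(\chi)\ge\tfrac18\beta^{n+1}|\hat\Psi(m)|.\tag{3}$$

It remains to bound the coefficient. Put $r=\exp(-2\operatorname{arsinh}(2/\sqrt n))$. Then $r\ge e^{-4/\sqrt n}$ and $(1-r)^2=16r/n$, so
$$\Psi(\phi)=\frac{(1-r)\sin\phi}{|1-re^{2i\phi}|}.$$
The Taylor coefficients $b_j=4^{-j}\binom{2j}j$ of $(1-x)^{-1/2}$ decrease and satisfy $b_j\ge1/(2j+1)$. Multiplying two such series gives
$$|1-re^{2i\phi}|^{-1}=\sum_{k\in\mathbb Z}A_{|k|}e^{2ik\phi},\qquad A_k=\sum_{j\ge0}b_jb_{j+k}r^{2j+k}.$$
Here $A_{k+1}\le rA_k$ and $A_k\ge b_kr^k$. Writing $m=2k+1$,
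$$|\hat\Psi(m)|=\frac{1-r}2(A_k-A_{k+1})\ge\frac{(1-r)^2r^k}{2m}=\frac{8r^{k+1}}{nm}\ge\frac8{nm}e^{-4m/\sqrt n}.$$
Both $n$ and $m/\sqrt n$ are $O(\varepsilon^{-2/3})$, and $\beta>0$. So (3) is at least $\exp(-C\varepsilon^{-2/3})$. □

### A.5 Lemma 4

A symmetry preserves the labels and the distribution of strings. So $\mathcal L_\infty$ is invariant under the corresponding permutation of the columns. Its gradient at a point fixed by all these permutations is also fixed by them, that is, $(I-P)\nabla\mathcal L_\infty(P\theta)=0$.

At $v=0$ neither loss depends on $\xi$. On the ball $|\theta|\le R$ we therefore have
$$\|\nabla^2_{\xi\xi}\mathcal L_\infty\|\le C|v|,\qquad|\nabla_\xi(\mathcal L-\mathcal L_\infty)|\le\eta|v|.$$
The range of $I-P$ lies in the coordinates of $\xi$. Integrating along the segment from $P\theta$ to $\theta$ gives
$$|(I-P)\nabla\mathcal L(\theta)|\le C|v|(|D|+\eta).\tag{4}$$
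Since $\dot D=-(I-P)\nabla\mathcal L$, Grönwall's inequality proves the claim for gradient flow.

For Adam with decay factors $\beta_1,\beta_2<1$, put $a=\max(\beta_1,\sqrt{\beta_2})$. Compare corresponding coordinates of two columns in one orbit, and let $e_j$ be the difference of their gradients at step $j$. By (4), $|e_j|\le C|v_j|(|D_j|+\eta)$.

At step $k$, their bias-corrected first moments differ by at most $\sum_{j\le k}a^{k-j}|e_j|$. So do the square roots of their bias-corrected second moments, by the triangle inequality in a weighted $\ell^2$ norm. The update is a Lipschitz function of these two quantities, since gradients are bounded on the ball and the denominator is bounded below. Summing over steps gives
$$|D_k|\le|D_0|+C\sum_{j<k}|v_j|(|D_j|+\eta),$$
and the discrete Grönwall inequality finishes the proof. □

### A.6 Theorem 5

**The network near zero.** In each of the three cells the state vanishes at $\xi=0$, and every gate equals $1/2$ there. So the derivative at $\xi=0$ of the state read by $v$ is the linear map
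$$H_t\xi=\sum_{i=1}^tk_i\,\tilde u_{s_{t+1-i}}.\tag{5}$$
Here $\tilde u_s$ is the block of $u_s$ that enters the tanh candidate, plus a fixed linear combination of biases. For the Elman network $k_1=1$ and the other $k_i$ vanish. For the GRU $k_i=2^{-i}$, and for the LSTM $k_i=2^{-i-1}$. In every case $k_1>k_2+\dots+k_n$ for all $n$.

Write $\operatorname{sig}$ for the logistic function, $\bar y$ for the mean training label, and $b^*=\operatorname{sig}^{-1}(\bar y)$. With the expectation taken over the training distribution, put
$$B(b)=\mathbb E[(\operatorname{sig}(b)-y_t)H_t],\qquad Q(b)=\begin{pmatrix}0&B(b)\\B(b)^\top&0\end{pmatrix}.$$
On the ball $|\theta|\le R$, gradient flow reads
$$\dot b=\bar y-\operatorname{sig}(b)+O(|w|^2),\qquad\dot w=-Q(b)w+O(|w|^2),\tag{6}$$
uniformly over training distributions. The largest eigenvalue of $-Q(b^*)$ is $\lambda=\|B(b^*)\|$.

**Lemma 7.** *For the expected loss, $\lambda>0$.*

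*Proof.* Put $\bar y_t=\mathbb P(g_t=e)$, with $\bar y_0=1$, and $k_{\le t}=k_1+\dots+k_t$. Suppose $B(b^*)=0$. Giving every $\tilde u_s$ the same non-zero value yields
$$\sum_t\pi_tk_{\le t}(\bar y-\bar y_t)=0.$$
Now give only $\tilde u_e$ a non-zero value. Conditioning one of the first $t$ symbols to be the no-op changes $\bar y_t$ to $\bar y_{t-1}$, so the same identity holds with $\bar y_{t-1}$. Subtracting,
$$\sum_t\pi_tk_{\le t}(\bar y_{t-1}-\bar y_t)=0.$$
The sequence $\pi$ is a non-zero, non-negative combination of the sequences $\mathbf 1[t\le n]$. So we reach a contradiction if, for each $n\ge1$,
$$\sum_{t\le n}k_{\le t}(\bar y_{t-1}-\bar y_t)=\sum_{i\le n}k_i(\bar y_{i-1}-\bar y_n)>0.$$

If $\bar y_n\le1/2$, this sum is at least $(k_1-k_2-\dots-k_n)/2>0$.

If $\bar y_n>1/2$, then $\max_sp(s)\ge\bar y_n>1/2$, so the hypothesis on $p$ gives $1/2<p(e)<1$. Conditioning on $g_{t-1}$ gives $\bar y_t\le p(e)\bar y_{t-1}+(1-p(e))(1-\bar y_{t-1})$, that is,
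$$\bar y_t-\tfrac12\le(2p(e)-1)(\bar y_{t-1}-\tfrac12).$$
Going backwards from $n$ we get $\bar y_n<\bar y_{n-1}<\dots<\bar y_0$, and the sum is again positive. □

The quantities $\bar y$ and $B(b)$ are determined by first and second derivatives of the loss at $w=0$. So $b^*$ and $\lambda$ are within $O(\eta)$ of their values for $\mathcal L_\infty$. For small $\eta$ we thus have $|b^*|\le R_0-1$ and $c\le\lambda\le C$. All constants below are uniform over such training distributions.

**The linearised flow.** Let $b^\circ$ solve $\dot b^\circ=\bar y-\operatorname{sig}(b^\circ)$ from zero. It moves monotonically to $b^*$, and $|b^\circ(\tau)-b^*|\le Ce^{-\mu\tau}$ with $\mu=\operatorname{sig}'(R_0)$. Let $\Phi(\tau,s)$ be the propagator of $\dot w=-Q(b^\circ)w$. The largest eigenvalue of the symmetric matrix $-Q(b^\circ(\tau))$ is at most $\lambda+Ce^{-\mu\tau}$, so
$$\|\Phi(\tau,s)\|\le C_1e^{\lambda(\tau-s)}\qquad(\tau\ge s\ge0).\tag{7}$$
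Duhamel's formula and (7) give
$$\|\Phi(\tau,s)-e^{-Q(b^*)(\tau-s)}\|\le Ce^{-\mu s}e^{\lambda(\tau-s)}.$$
Fix $s$ so that $Ce^{-\mu s}\le1/2$. Since $\Phi(s,0)$ has a bounded inverse, $\|\Phi(\tau,0)\|\ge ce^{\lambda\tau}$ for $\tau\ge s$.

Let $\Pi$ be the projection onto the readout and the input columns. By (5), we can absorb the biases into the columns without changing any $H_t\xi$. So every $w$ is a sum of a vector in the range of $\Pi$ and a vector annihilated by every $Q(b)$, both of norm $O(|w|)$. The propagator fixes the second vector. Hence $\|\Phi(\tau,0)\Pi\|\ge ce^{\lambda\tau}$ for all large $\tau$.

Some unit functional of $\Phi(\tau,0)w_0$ is therefore a centred Gaussian with standard deviation at least $ce^{\lambda\tau}$. It follows that there are $W,c_q>0$ such that, for each large $\tau$, with probability at least $1-q$,
$$|w_0|\le W\quad\text{and}\quad|\Phi(\tau,0)w_0|\ge c_qe^{\lambda\tau}.\tag{8}$$

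**The nonlinear flow.** Put $x(\tau)=\delta e^{\lambda\tau}$, and assume $|w_0|\le W$. Consider an initial interval on which $x\le1$, $|\theta|\le R_0$ and $|w|\le2C_1Wx$. Since $\operatorname{sig}$ is increasing, (6) gives
$$|b(\tau)-b^\circ(\tau)|\le C\int_0^\tau|w|^2\le Cx(\tau)^2.$$
As $Q$ is Lipschitz, $\dot w=-Q(b^\circ)w+O(x^2)$. Duhamel's formula and (7) now give
$$|w(\tau)-\delta\Phi(\tau,0)w_0|\le C_2x(\tau)^2.\tag{9}$$

Choose a small constant $x_*\le1$ with $C_2x_*\le\frac12\min(C_1W,c_q)$. While $x\le x_*$, these estimates give $|w|\le\frac32C_1Wx$ and, if $x_*$ is small enough, $|\theta|\le R_0-\frac12$. By continuity they therefore hold up to
$$\tau_\delta=\lambda^{-1}\log(x_*/\delta).$$
For small $\delta$ this time is large enough for (8). On that event,
$$|w(\tau_\delta)|\ge\tfrac12c_qx_*,\qquad\int_0^{\tau_\delta}|v|\le\frac{2C_1Wx_*}\lambda.\tag{10}$$

**Proof of (i).** We have shown the bound on $|\theta|$. Let $\mathcal L^*$ be the loss of the best constant logit $b^*$. On the ball, $\mathcal L\le\mathcal L^*+C(b-b^*)^2+C|w|^2$. For a constant $s$, the estimates above give
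$$\mathcal L(\theta(\tau_\delta-s))\le\mathcal L^*+Cx_*^2e^{-2\lambda s}+Ce^{-2\mu(\tau_\delta-s)}.$$
If $s$ is large, then $|w(\tau_\delta-s)|\le c_qx_*/4$. By (10), the weights then move at least $c_qx_*/4$ during the remaining time $s$. So over that time the loss falls by
$$\int_{\tau_\delta-s}^{\tau_\delta}|\dot\theta|^2\ge\frac{c_q^2x_*^2}{16s}.$$
Fix $s$ so large that $Cx_*^2e^{-2\lambda s}$ is at most a quarter of this last quantity. Then take $\delta$ so small that $Ce^{-2\mu(\tau_\delta-s)}$ is at most another quarter. We obtain $\mathcal L(\theta(\tau_\delta))\le\mathcal L^*-c_q^2x_*^2/(32s)$.

**Proof of (ii).** We have $|D(0)|\le\delta W$. Apply Lemma 4, using (10) before $\tau_\delta$ and $|v|\le R$ after it.

**Proof of (iii).** We first show that the three cells are regular, uniformly over $|\theta|\le R$. Their output states lie in a unit cube at every length. So the LSTM's forget gates are at most some $f_{\max}<1$, and each coordinate of its cell state has modulus at most $1/(1-f_{\max})$.

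The weights, columns and reachable states thus lie in one compact set. The cell is jointly real-analytic in them, so it extends holomorphically, with bounded values and derivative, to a complex neighbourhood of that set of some radius $r>0$. Dividing the Euclidean norms by $r$ makes all these networks $(\Lambda,M)$-regular for one $M$ and one $\Lambda>1$, with $\varepsilon\le|D|/r$.

For small enough $c$, part (ii) gives $\varepsilon\le C(\delta+\eta)^{1/2}$ at the times in (iii). Theorem 2(iii) then gives
$$\operatorname{cor}_T(\rho)\le2MK\gamma^T+C(\delta+\eta)^{\nu/2}.\qquad\square$$

## B Limitations and open questions

Our results, like BFK's lemma, exclude features. We do not prove that a protected feature is built during the period of Theorem 5, and we bound the time at which the columns part only from below. We do not address why the first feature is kept.

Theorem 2 applies to weights obtained by any optimiser, but Theorem 5 concerns gradient flow. For Adam we have Lemma 4 and no bound on the accumulated readout. The constants of Theorem 5 depend on the width and the training length and are not evaluated, so the theorem does not certify BFK's particular runs.

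At positive spread, the cap is scaled by the bound $M$ rather than by the root mean square of the state, and it is proved only for recurrent cells. The networks of Theorem 3 are built for the purpose, and their width grows as $\varepsilon$ falls. The optimal floors at fixed width, within the standard cells, and for features of dimension above one remain open.
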